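# The Curse of Multiagency Returns: Lower Bounds for Decentralized Multi-Agent RL beyond Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Liu, Bai and Jin (2023) gave two ways to learn equilibria of Markov games from polynomially many samples in the number of players $m$. With linear marginal value functions, they learn a standard Coarse Correlated Equilibrium (CCE). With general function classes, they learn only a CCE against deviations in a restricted policy class.

This paper proves that the trade-off is unavoidable. We construct two-action games with small, complete marginal function classes of Bellman rank $O(m^2)$, in which restricted CCEs take polynomially many episodes but a $1/8$-approximate CCE takes $2^{\Omega(m)}$. Completeness holds for every policy that acts through the critics' action gaps, and this policy class contains a dominant strategy for each player. The same games rule out Markov outputs for restricted CCEs, as well as any polynomially sublinear dependence on the log-size of the policy class. We also show that the linear guarantee fails for generalized linear models: every link that is not affine on the reward range forces $2^{\Omega(m)}$ episodes, already in dimension three.

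## 1 Introduction

The joint action space of a Markov game is exponential in the number of players. Decentralized function approximation aims to avoid this *curse of multiagency* by letting each player model only her marginal Q-function.

Wang et al. (2023) obtained two guarantees of this kind. Their policy replay algorithms learn an unrestricted Markov CCE when the marginal Q-functions are linear and complete with respect to linear argmax policies. Their mirror descent algorithm, DOPMD, covers general classes of low marginal Bellman rank or Eluder dimension. However, it only protects against deviations in a class $\Pi$, its output is not Markov, and its cost grows with $\log|\Pi|$.

In single-agent RL, completeness and low Bellman-Eluder dimension suffice to compete with all policies (Jin et al., 2021a). One might therefore hope to combine the two guarantees, and Wang et al. ask which further classes policy replay can handle. This leads to the question:

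> **Beyond linear function approximation, must we weaken the equilibrium in order to break the curse of multiagency?**

We show that we must, both for low Bellman rank and for low Eluder dimension. The lower bounds hold at constant accuracy, for centralized learners with unlimited computation and arbitrary output policies. Concretely:

- **Low Bellman rank (Section 3).** Under the assumptions of DOPMD, a $1/8$-CCE can require $2^{m/8}-1$ episodes. This holds even when $\Pi$ contains the argmax policy of every linear combination of critics, and an exact Nash equilibrium.
- **Limits of DOPMD (Section 3.2).** Its output cannot be replaced by a Markov mixture of policies in $\Pi$, even with deviations still restricted. Its factor $\log^2|\Pi|$ cannot be reduced to $(\log|\Pi|)^{1-\alpha}$ for any $\alpha>0$.
- **Generalized linear models (Section 4).** If the identity link in the linear completeness assumption is replaced by any link that is not affine on the reward range, the sample complexity becomes exponential in $m$.

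### 1.1 Related work

**Decentralized MARL.** V-learning avoids the curse in tabular games (Jin et al., 2021b; Song et al., 2022). Wang et al. (2023) and Cui et al. (2023) extended this to independent linear features, and Dai et al. (2024) refined the dependence on accuracy and on the number of actions. For general classes, Zhan et al. (2022) and Xiong et al. (2023) also work relative to a policy class, using critics over joint actions.

**Lower bounds for games.** Exponential lower bounds are known for Nash equilibria (Rubinstein, 2016), for exact or deterministic computation of correlated equilibria (Hart and Nisan, 2018), and for regret against adversarial opponents (Liu et al., 2022). Foster, Golowich and Kakade (2023) prove a $2^{\Omega(m)}$ bound for CCEs that are *sparse* mixtures of product policies. Their games are tabular, so a general CCE is easy to learn there. We place no restriction on the output.

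**Single-agent versus multi-agent complexity.** Foster, Foster, Golowich and Rakhlin (2023) compare the two for model classes, with a reduction under convexity and a separation without it. Hazan and Koren (2016) show that best-response oracles do not make equilibrium computation efficient. Closest to our question, Wang et al. exhibit a restricted CCE of repeated rock-paper-scissors that is not a CCE. That example separates the definitions, but both are easy to learn in it. We separate their sample complexities exponentially.

**Techniques.** We borrow four familiar ideas:

- locating a dispute by binary search (Feige and Kilian, 1997);
- chains that expose one secret per query (Woodworth and Srebro, 2016);
- matching-pennies gadgets (Daskalakis et al., 2009);
- sparsification by sampling (Althöfer, 1994).

## 2 Preliminaries

**Markov games.** There are $m$ players, horizon $H$, finite state sets $\mathcal S_1,\dots,\mathcal S_H$, and deterministic rewards in $[0,1]$. Each player has actions $\{0,1\}$. We write $|a\oplus b|$ for Hamming distance.

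A *joint policy* is a distribution over profiles of deterministic policies, which may depend on all past states, actions and rewards. Player $i$'s expected return under $\pi$ is $V_i^\pi$.

**Coarse Correlated Equilibrium.** For a policy class $\Pi=\prod_i\Pi_i$, let

$$\mathrm{CCEGap}^{\Pi}(\pi)=\max_i\max_{\pi_i'\in\Pi_i}\big(V_i^{\pi_i'\times\pi_{-i}}-V_i^\pi\big).$$

We drop the superscript when all deviations are allowed. An $\varepsilon$-CCE satisfies $\mathrm{CCEGap}(\pi)\le\varepsilon$, and an $\varepsilon$-approximate $\Pi$-CCE satisfies $\mathrm{CCEGap}^\Pi(\pi)\le\varepsilon$.

**Learners.** A learner knows the family of games and controls all players for $N$ episodes. It chooses each joint action from a random seed and everything observed so far. It then outputs a joint policy $\hat\pi$.

### 2.1 Decentralized function approximation

Player $i$ has a class $\mathcal F_i=\prod_h\mathcal F_{i,h}$ of *critics* $f:\mathcal S_h\times\{0,1\}\to[0,H]$, with $\mathcal F_{i,H+1}=\{0\}$. Each $\Pi_i$ consists of deterministic Markov policies. For $\pi\in\Pi$ and $\mathbf a=(a,\pi_{-i,h}(s))$, define

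$$(\mathcal T^\pi_{i,h}f)(s,a)=r_{i,h}(s,\mathbf a)+\mathbb E_{s'\sim\mathbb P_h(\cdot\mid s,\mathbf a)}f(s',\pi_{i,h+1}(s')).$$

**Assumption A ($\Pi$-completeness).** $\mathcal T^\pi_{i,h}f\in\mathcal F_{i,h}$ for all $i$, $h$, $\pi\in\Pi$ and $f\in\mathcal F_{i,h+1}$.

**Assumption B (marginal Bellman rank $d$).** For all $i$, $h$ and $\pi_{-i}\in\Pi_{-i}$, there are maps $\theta,\psi$ into $\mathbb R^d$, with norms at most $B$, such that for all $f\in\mathcal F_i$ and $\pi_i,\pi_i'\in\Pi_i$,

$$\mathbb E_{\pi_i'\times\pi_{-i}}\big[(f_h-\mathcal T_{i,h}^{\pi_i\times\pi_{-i}}f_{h+1})(s_h,a_{i,h})\big]=\langle\theta(f,\pi_i),\psi(\pi_i')\rangle.$$

Both assumptions pass to subclasses of $\Pi$. Assumption B bounds the Bellman-Eluder dimension at scale $\varepsilon$ by $O(d\log(2+B/\varepsilon))$ (Jin et al., 2021a, Proposition 11). By Theorem 9 and Example 12 of Wang et al., DOPMD then finds, with high probability, a mixture over $\Pi$ that is an $\varepsilon$-approximate $\Pi$-CCE. The number of episodes is

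$$\tilde O\Big(H^6md\,\log^2\big(\textstyle\sum_i|\Pi_i||\mathcal F_i|\big)/\varepsilon^4\Big).\tag{1}$$

A lower bound would say little if $\Pi$ were too poor, since the assumptions do not constrain play outside it. We therefore require $\Pi_i$ to contain all of the following policies.

**Definition (gap-based policy).** A deterministic Markov policy $\pi_i$ is *gap-based* if $\pi_{i,h}(s)=\pi_{i,h}(s')$ whenever

$$f(s,1)-f(s,0)=f(s',1)-f(s',0)\quad\text{for all }f\in\mathcal F_{i,h}.$$

Throughout, argmax breaks ties toward action $0$. The argmax policy of any linear combination of critics is gap-based, so this class includes the analogue of linear argmax policies. Softmax policies of such combinations are mixtures of gap-based policies.

## 3 An exponential lower bound under low Bellman rank

**Theorem 1.** *Let $D\ge1$ and $m=8D$. There are classes $\mathcal F_i,\Pi_i$ and a finite family of two-action, $m$-player games $\{G_b\}$ of horizon $H\le m^2$ such that, in every $G_b$:*

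*(a) Assumption A holds, and $\log|\mathcal F_i|=O(m^5)$.*

*(b) Assumption B holds with $d\le m^2$ and $B=\mathrm{poly}(m)$.*

*(c) $\Pi_i$ contains every gap-based policy. It also contains a policy that earns player $i$ the largest possible return, whatever the others do.*

*Yet for uniformly random $b$, every learner that plays $N\le2^{D}-2$ episodes satisfies*

$$\Pr\big[\mathrm{CCEGap}^\Pi(\hat\pi)\le1/8\big]\le24D^2(2/e)^D.$$

*The same bound holds for $\mathrm{CCEGap}(\hat\pi)$.*

The proof is in Appendix B.

### 3.1 Construction

Set $\rho=2D$, $T=2D+1$ and $M=3DT$. A *node* is a binary string of length less than $D$, and a *leaf* is one of length $D$. Write $w_{<k}=w_1\cdots w_{k-1}$. Each node $u$ has a *key* $b_u\in\{0,1\}^m$, and the key table $b$ is the only unknown. An episode has three phases.

**Descent ($D$ steps).** The state at step $k$ consists of a current node $u$ of length $k-1$, a flag $z$, and records $x^1,\dots,x^{k-1}\in\{0,1\}^m$. Play starts at the empty string with $z=0$. The joint action $\mathbf a$ is recorded as $x^k$, and

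$$(u,z)\mapsto\begin{cases}(u1,0)&\text{if }z=0,\ |\mathbf a\oplus b_u|<\rho,\\(u0,1)&\text{if }z=0,\ |\mathbf a\oplus b_u|=\rho,\\(u0,0)&\text{if }z=0,\ |\mathbf a\oplus b_u|>\rho,\\(u1,1)&\text{if }z=1.\end{cases}$$

The descent ends at a leaf $w$. Level $k$ is *open* if $w_k=1$ or $k$ is the position of the last zero of $w$. Otherwise it is *closed*.

**Ascent ($DT$ steps).** The state is $(w,z,x,c)$, where the integer counters $c_1,\dots,c_m$ start at zero. Play visits levels $k=D,\dots,1$, each for rounds $\tau=1,\dots,T$. The current node is $u=w_{<k}$, and the flag is set to $0$ at the start of each level.

A round with $z=1$ changes nothing. In a round with $z=0$, let

$$\delta_i=\sum_{j\ne i}(a_j\oplus b_{u,j})$$

be the number of $i$'s opponents who miss the key. Let $\lambda=2$ if the level is closed and $\tau>1$, and $\lambda=1$ otherwise. Apply the following rules in order, for every $i$:

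1. *Reset.* If $\tau=1$ and $\mathbf 1\{\delta_i<\rho\}\ne w_k$, set $c_i$ to $0$.
2. *Audit.* If $\delta_i\le\rho$, add $\lambda(x^k_i\oplus b_{u,i})$ to $c_i$.
3. *Reveal.* If $\tau=T$, add $a_i\oplus b_{u,i}$ to $c_i$.

Then overwrite $x^k$ with $\mathbf a$. If the level is closed, set $z=1$ with probability $1/2$.

**Payout ($M$ steps).** The state stays fixed and player $i$ receives $1-c_i/M$ per step. There are no other rewards, so her return is $M-c_i$.

The state sets contain all tuples of these forms, with $0\le c_i\le3j$ after $j$ ascent steps. The horizon is $8D^2+5D\le m^2$.

**Policy and function classes.** Let $\Pi_i$ consist of all deterministic policies whose action at each step depends only on the current node and flag. At payout steps the action depends only on the step. Define the critics by backward recursion:

$$\mathcal F_{i,h}=\big\{\mathcal T^{b,\pi}_{i,h}f:\ b\text{ a key table},\ \pi\in\Pi,\ f\in\mathcal F_{i,h+1}\big\},\tag{2}$$

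where $\mathcal T^{b,\pi}$ is the Bellman operator of $G_b$. Neither class depends on the true table.

**Overview of techniques.** Order the nodes from left to right. The descent is a binary search for the first key that the players do not know. With high probability the ascent exposes no later key, so the learner advances by at most one node per episode.

The difficulty is to hide exponentially many keys while keeping $\mathcal F_i$ small. Resets achieve this. Against fixed opponents in $\Pi$, only charges made along a single path survive, so each critic involves few keys. Audits ensure that resets offer no escape: any level that erases a counter charges at least a quarter of the players afresh.

Closed levels must hide their keys while showing the same action gaps as open levels. Each later round of a closed level runs with half the probability and charges twice as much. This preserves the gaps and makes the revealing round exponentially unlikely.

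Finally, the special descent rule at distance exactly $\rho$ stops any one player from steering through the tree. This keeps the Bellman rank small.

### 3.2 Consequences for restricted CCEs

Let $\Pi_i^K$ consist of the open-loop policies, together with the policies that at each step take the argmax of an average of $K$ critics (repetitions allowed). All of these are gap-based.

A *Markov mixture* of $\Pi$ draws its joint decision rule independently at each step, from a distribution over the rules that $\Pi$ uses at that step. Policy replay in the linear setting outputs policies of this form.

**Proposition 2.** *In any two-action game, suppose Assumption A holds and each $\Pi_i$ contains all gap-based policies. Then every Markov mixture $\Lambda$ of $\Pi$ satisfies*

$$\mathrm{CCEGap}(\Lambda)\le\mathrm{CCEGap}^{\Pi^K}(\Lambda)+H^2/\sqrt K.$$

At horizon one every mixture is Markov. So if Assumption B also holds, DOPMD on $\Pi^K$ learns an unrestricted CCE from polynomially many samples. The obstruction in Theorem 1 is therefore sequential.

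**Corollary 3.** *The following hold for the family in Theorem 1.*

1. *For every $K$, an $\varepsilon$-approximate $\Pi^K$-CCE is learnable in $\mathrm{poly}(m,K,1/\varepsilon)$ episodes, whereas a $1/8$-CCE needs $2^{\Omega(m)}$. This is so although $\Pi^K$ contains an exact Nash equilibrium, and $\Pi_i^K$ contains an exact best response to every $\pi_{-i}\in\Pi_{-i}$.*
2. *For $K=256H^4$, learning a Markov mixture of $\Pi$ that is a $1/16$-approximate $\Pi^K$-CCE needs $2^{\Omega(m)}$ episodes.*
3. *For no $\alpha>0$ can (1) be replaced by $\mathrm{poly}(m,H,d,\max_i\log|\mathcal F_i|,1/\varepsilon)\cdot(\log|\Pi|)^{1-\alpha}$, whatever algorithm is used.*

## 4 An exponential lower bound for generalized linear models

Let $\sigma:\mathbb R\to\mathbb R$ have derivative bounded between two positive constants. Given features with $\|\phi_i\|_2\le1$, consider

$$\mathcal F_i=\{(s,a)\mapsto\sigma(\phi_i(s,a)^\top\theta):\|\theta\|_2\le B\}.$$

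Since $\sigma$ is increasing, the greedy policies of $\mathcal F_i$ are exactly the linear argmax policies $\Pi_i^{\rm lin}$.

For the identity link, completeness with respect to $\Pi^{\rm lin}$, for arbitrary next-step functions, suffices to learn an unrestricted CCE (Wang et al., 2023, Assumption 4 and Theorem 5). For other links the Eluder dimension remains small, but Wang et al. obtain only a restricted CCE. This loss is necessary for each link that is not affine on the reward range.

**Theorem 4.** *Suppose $\sigma$ is not affine on $\sigma^{-1}([0,1])$. There are constants $\varepsilon_\sigma,B>0$, depending only on $\sigma$, with the following property. For every $n\ge1$ there are three-dimensional features and a finite family of two-action games, with $m=4n+1$ players, horizon one and a random initial state, such that*

$$(s,a)\mapsto r_i(s,a,\pi_{-i}(s))\quad\text{belongs to }\mathcal F_i\quad\text{for all }i\text{ and }\pi\in\Pi^{\rm lin}.$$

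*On a uniformly random game of the family, any learner with $N\le e^{n/8}/4$ episodes outputs an $\varepsilon_\sigma$-CCE with probability at most $\exp(-e^{n/8}/32)$.*

To obtain a fixed initial state, prepend a step at which no player has a choice. Every backup at that step is a constant, so completeness holds for arbitrary next-step functions after enlarging $B$.

**Overview of techniques.** A nonlinear link lets a player's best response to a coin toss depend on the state, even though her best response to each outcome does not. We use this to force $n$ players to spell out the state in their joint action. Another player must then guess a random label of what they spell. The proof is in Appendix C.

## 5 Conclusion

The two guarantees of Wang et al. cannot be merged. Neither low marginal Bellman rank nor generalized linear structure suffices for sample-efficient learning of unrestricted CCEs. In particular, policy replay has no polynomial instantiation covering either class.

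Two directions remain open. Theorem 1 uses a growing number of players and a growing horizon, and we do not know whether its assumptions allow a superpolynomial lower bound when either is a constant larger than one. Also, its low-rank factorization depends on the opponents' policy. It would be useful to know how much structure these factorizations must share for learning to become efficient.

## References

- I. Althöfer (1994). On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*
- Q. Cui, K. Zhang, S. Du (2023). Breaking the curse of multiagents in a large state space. arXiv:2302.03673.
- Y. Dai, Q. Cui, S. Du (2024). Refined sample complexity for Markov games with independent linear function approximation. arXiv:2402.07082.
- C. Daskalakis, P. Goldberg, C. Papadimitriou (2009). The complexity of computing a Nash equilibrium. *SIAM J. Comput.*
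- U. Feige, J. Kilian (1997). Making games short. *STOC.*
- D. J. Foster, D. P. Foster, N. Golowich, A. Rakhlin (2023). On the complexity of multi-agent decision making. arXiv:2305.00684.
- D. J. Foster, N. Golowich, S. Kakade (2023). Hardness of independent learning and sparse equilibrium computation in Markov games. arXiv:2303.12287.
- S. Hart, N. Nisan (2018). The query complexity of correlated equilibria. *Games Econ. Behav.*
- E. Hazan, T. Koren (2016). The computational power of optimization in online learning. *STOC.*
- C. Jin, Q. Liu, S. Miryoosefi (2021a). Bellman Eluder dimension. *NeurIPS.*
- C. Jin, Q. Liu, Y. Wang, T. Yu (2021b). V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.
- Q. Liu, Y. Wang, C. Jin (2022). Learning Markov games with adversarial opponents. *ICML.*
- A. Rubinstein (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS.*
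- Z. Song, S. Mei, Y. Bai (2022). When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184.
- Y. Wang, Q. Liu, Y. Bai, C. Jin (2023). Breaking the curse of multiagency. arXiv:2302.06606.
- B. Woodworth, N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS.*
- N. Xiong, Z. Liu, Z. Wang, Z. Yang (2023). Sample-efficient multi-agent RL: an optimization perspective. arXiv:2310.06243.
- W. Zhan, J. Lee, Z. Yang (2022). Decentralized optimistic hyperpolicy mirror descent. arXiv:2206.01588.

## Appendix A. Technical tools

We use Hoeffding's inequality: if $X$ is a sum of at most $n$ independent variables in $[0,1]$, then $\Pr[X\le\mathbb EX-t]\le e^{-2t^2/n}$ for $t\ge0$. It has two consequences.

First, for fixed $\mathbf a\in\{0,1\}^{8D}$ and a uniform key $b_u$,

$$\Pr[|\mathbf a\oplus b_u|\le\rho+1]\le e^{-(2D-1)^2/(4D)}\le e^{1-D}.\tag{3}$$

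Second, a Hamming ball of radius $n/4$ covers at most an $e^{-n/8}$ fraction of $\{0,1\}^n$. Greedy selection therefore gives a code $\mathcal C\subseteq\{0,1\}^n$ with $|\mathcal C|\ge e^{n/8}$ and pairwise distances greater than $n/4$.

## Appendix B. Proofs for Section 3

### B.1 Every CCE reaches the last leaf

**Lemma 5.** *In $G_b$, each player has a policy in $\Pi_i$ that always earns $M$. Moreover, every joint policy $\pi$ satisfies*

$$\mathrm{CCEGap}(\pi)=\mathrm{CCEGap}^\Pi(\pi)\ge\tfrac14\Pr_\pi[w\ne1^D].$$

*Proof.* If player $i$ plays $b_{u,i}$ whenever the current node is $u$, her counter stays at zero regardless of the others. Hence both gaps equal $\max_i\mathbb E_\pi[c_i]$, with $c_i$ the final counter. Since $\rho=m/4$, it suffices to show that $w\ne1^D$ forces $\sum_ic_i\ge\rho$ at the end.

Fix a level $k$, and call the descent step at $u=w_{<k}$ its *round $0$*. Let $e_\tau$ be the distance from $b_u$ to the joint action of round $\tau$. If $w_k=0$, then $e_0\ge\rho$. Within a level, resets precede all additions.

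*Claim: if level $k$ is open and some $e_\tau\ge\rho$, then the level ends with $\sum_ic_i\ge\rho$.*

All ascent rounds of an open level have flag $0$. Take the last $\tau\in\{0,\dots,T\}$ with $e_\tau\ge\rho$. If $\tau=T$, the reveal adds $e_T$ in total. Otherwise $e_{\tau+1}<\rho$, so everyone is audited in round $\tau+1$, which adds $e_\tau$. This proves the claim.

The claim applies at the last zero of $w$. Consider any level $k$ visited afterwards. If nobody is reset there, the sum does not decrease. If some player $i$ is reset, there are two cases.

- If $w_k=1$, then $e_1\ge\delta_i\ge\rho$. The level is open, so the claim applies.
- If $w_k=0$, then $\delta_i<\rho$, so $e_1\le\rho$. Everyone is audited in round $1$, which adds $e_0\ge\rho$.

Thus the sum is at least $\rho$ at the end of every remaining level. ∎

### B.2 One key per episode

**Lemma 6.** *Let the keys be independent and uniform. For any learner, the probability of reaching $1^D$ within the first $2^D-1$ episodes is at most $12D^2(2/e)^D$.*

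*Proof.* Let $\mathrm{val}(w)$ be the integer with binary expansion $w$. Give node $u$ the index $\mathrm{ind}(u)=\mathrm{val}(u10\cdots0)$.

Define a *masked process*, which runs the same learner with two changes in episode $t$:

- A descent step with $z=0$ and $\mathrm{ind}(u)\ge t$ moves to $(u0,0)$.
- An ascent round with $\mathrm{ind}(u)>t$ leaves all counters unchanged.

Records, ascent flags and all other steps follow the usual rules. If necessary, extend the learner arbitrarily to histories that no true game produces.

*The leaf of masked episode $t$ has $\mathrm{val}(w)\le t-1$.* If the descent flag is raised at $u$, then $\mathrm{ind}(u)<t$ and $w=u01\cdots1$, which has value $\mathrm{ind}(u)-1$. Otherwise either $w=0^D$, or $w=u10\cdots0$ for a node $u$ with $\mathrm{ind}(u)<t$.

*Masked ascent rounds occur only at closed levels.* If $w_k=1$, then $\mathrm{ind}(w_{<k})\le\mathrm{val}(w)$. If $k$ is the last zero, then $\mathrm{ind}(w_{<k})=\mathrm{val}(w)+1$. Both are at most $t$.

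Couple the true and masked processes using the same keys, seed and coin tosses. Call a masked step *bad* if $|\mathbf a\oplus b_u|\le\rho+1$, or if it is round $T$ with flag $0$.

At a masked step that is not bad, the true rule gives the same next state. For descent this is immediate. For an ascent round with flag $0$, we have $w_k=0$, $\tau<T$ and every $\delta_i>\rho$, so there is no reset, audit or reveal. Rewards depend only on the state. Hence the processes agree unless the masked process has a bad step.

Before a masked descent step in episode $t$, the masked process has used only keys of index below $t$. Before a masked ascent round, it has used only keys of index at most $t$. In both cases $b_u$ is uniform given the history and the chosen action, so (3) applies. Also, a closed level reaches round $T$ with flag $0$ with probability $2^{-(T-1)}=4^{-D}$.

An episode therefore contains a bad step with probability at most

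$$D(T+1)e^{1-D}+D4^{-D}\le12D^2e^{-D}.$$

Take a union bound over the $2^D-1$ episodes. If no step is bad, every leaf reached has value at most $2^D-2$. ∎

### B.3 Structure of the critics

Define the *label* of a state to be $(u,z)$ during descent and $(w,z)$ during ascent. All states of a payout step share one label.

**Lemma 7.** *For all $i$ and $h$:*

*(i) On the states with a given label, each $f\in\mathcal F_{i,h}$ is an affine function of $(a,c_i,x_i^1,\dots,x_i^D)$ with coefficients in $[-M,M]$. Coordinates absent from the state are read as zero.*

*(ii) Each gap $f(s,1)-f(s,0)$ depends only on the current node and flag, and vanishes during payout.*

*(iii) $\log_2|\mathcal F_{i,h}|\le D+2mDT+3mD^2$.*

*Proof.* The class $\Pi$ is a product over players and steps. Unrolling (2) therefore shows that each critic is the marginal Q-function of some $\pi\in\Pi$ in a *hybrid game*, in which every step uses its own key table. Fix such a game and policy.

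**Surviving charges.** At node $u$ in ascent round $\tau$ with flag $0$, the joint action under $\pi$ is fixed. Let $\Delta_\tau(u)$ be the resulting value of $\delta_i$, and let $\alpha_\tau(u)$ be player $i$'s action. Define a leaf $y$ recursively by

$$y_k=\mathbf 1\{\Delta_1(y_{<k})<\rho\},$$

and put $\chi_k=\mathbf 1\{w_{<k}=y_{<k}\}$ for $1\le k\le D+1$.

An amount added to $c_i$ at level $k$ survives to the end exactly when $\chi_k=1$. Indeed, if $\chi_k=1$, no level $l<k$ resets player $i$. Otherwise she is reset at the smallest $l$ with $w_l\ne y_l$, and this $l$ is less than $k$.

**Expected charges.** A bit played in round $\tau<T$ can be charged only in round $\tau+1$ of the same level. A bit played in round $T$ can be charged only by the reveal.

Let $\beta$ be the $i$-th bit of the key of $u$ at the charging step. The expected charge for playing $a$ in round $0$, or in an ascent round with flag $0$, is

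$$\ell_\tau(u,a)=\begin{cases}\mathbf 1\{\Delta_{\tau+1}(u)\le\rho\}\,(a\oplus\beta)&\text{if }\tau<T,\\a\oplus\beta&\text{if }\tau=T.\end{cases}$$

This is the same at open and closed levels. At a closed level with $1\le\tau<T$, the next round runs with probability $1/2$ and has weight $2$.

Let $p_l=1$ at open levels and $p_l=1/2$ at closed levels. The expected total charge at a level $l$ whose ascent rounds have not begun is

$$J_l=\ell_0(w_{<l},x_i^l)+\sum_{\tau=1}^Tp_l^{\tau-1}\,\ell_\tau\big(w_{<l},\alpha_\tau(w_{<l})\big).$$

**Ascent critics.** At level $k$ and round $\tau$, with $u=w_{<k}$, it follows that

$$\begin{aligned}f(s,a)={}&M-\chi c_i-\sum_{l<k}\chi_lJ_l\\&-(1-z)\chi_k\Big[\lambda\,\ell_{\tau-1}(u,x_i^k)+\ell_\tau(u,a)+\sum_{\tau'>\tau}p_k^{\tau'-\tau}\,\ell_{\tau'}(u,\alpha_{\tau'}(u))\Big].\end{aligned}\tag{4}$$

Here $\chi=\chi_{k+1}$ if $\tau=1$, and $\chi=\chi_k$ otherwise.

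For fixed $(w,z)$ this is affine in the stated variables. The action enters only through $(1-z)\chi_k\ell_\tau(u,a)$, and $\chi_k$ is a function of $u$. This proves (ii) for ascent.

Only nodes on the path to $y$ contribute to (4). So $f$ is determined by $y$, together with the keys and joint actions at those $D$ nodes in each of the $T$ rounds. These data take $D+2mDT$ bits.

**Descent critics.** Consider state $(u,z,x)$ at step $k$ and action $a$. Policies in $\Pi$ ignore the records, so the leaf $w$ and the new records $x^k,\dots,x^D$ are functions of $(u,z,a)$. We have

$$f(s,a)=M-\sum_{l=1}^D\chi_lJ_l.\tag{5}$$

For $l<k$, the old record $x^l$ enters only through $\chi_l\ell_0(w_{<l},x_i^l)$, and $w_{<l}$ is a prefix of $u$. Hence $f$ has the form $g(u,z,a)+\sum_{l<k}g_l(u)x_i^l$. This is affine for each label and satisfies (ii).

To count these critics, let $U$ consist of the nodes $y_{<l}$ and the nodes $y_{<l}(1-y_l)1\cdots1$, with zero or more trailing ones. There are at most $D$ such nodes of each length, so $|U|\le D^2$.

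A node $v\notin U$ first differs from $y$ at some position $l$ and has a zero after position $l$. For every leaf extending $v$:

- $\chi_j=1$ exactly when $j\le l$;
- a level $j\le l$ is open exactly when $v_j=1$;
- the records $x^1,\dots,x^l$ are already fixed on reaching $v$.

So (5) does not depend on the descent keys or actions at or below $v$. Besides the ascent data, it suffices to specify, for each node in $U$, its descent key and the joint actions for both flags. This takes at most $3mD^2$ further bits.

**Payout critics.** The only critic at a payout step is $(H-h+1)(1-c_i/M)$.

In all three phases, the coefficient of $c_i$ has magnitude at most $1$. Every other coefficient is a value of $f$ or a difference of two values, and $f\in[0,M]$. This completes (i)–(iii). ∎

### B.4 Proof of Theorem 1

**Part (a).** Completeness holds by (2). Summing Lemma 7(iii) over $H\le m^2$ steps gives $\log|\mathcal F_i|=O(m^5)$.

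**Part (b).** Fix $b$ and $\pi_{-i}\in\Pi_{-i}$, and let player $i$ act arbitrarily.

At a descent node with flag $0$, her two actions give two consecutive distances to the key, determined by the node. These cannot lie on opposite sides of $\rho$. So at most one child is reachable with flag $0$, and all nodes reachable with flag $0$ lie on one path.

Each of those nodes starts at most one further path with flag $1$. Hence at most $D+1$ leaves are reachable, and at most $2(D+1)$ labels are reachable at any step.

For each reachable label, take its indicator times $(1,a,c_i,x_i^1,\dots,x_i^D)$. Concatenating these blocks gives a feature map $\varphi$ of dimension at most $2(D+1)(D+3)\le m^2$. By Lemma 7(i), every critic is linear in $\varphi$ on the reachable states.

By completeness, every Bellman residual is a difference of two critics. Assumption B follows with $\psi(\pi_i')=\mathbb E_{\pi_i'\times\pi_{-i}}\varphi(s_h,a_{i,h})$. All entries of both factors have magnitude at most $2M$.

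**Part (c).** By Lemma 7(ii), a gap-based policy depends only on the current node and flag, and is constant at each payout step. It therefore lies in $\Pi_i$. Lemma 5 supplies the dominant policy.

**Lower bound.** Let the learner execute $\hat\pi$ in episode $N+1\le2^D-1$. By Lemma 5, whenever $\hat\pi$ has gap at most $1/8$, this episode reaches $1^D$ with conditional probability at least $1/2$. By Lemma 6,

$$\tfrac12\Pr[\mathrm{CCEGap}^\Pi(\hat\pi)\le1/8]\le12D^2(2/e)^D.$$

The restricted and unrestricted gaps are equal by Lemma 5. ∎

### B.5 Proof of Proposition 2

Against $\Lambda_{-i}$, player $i$ faces an MDP. Let $Q_h^\star$ and $V_h^\star$ be its optimal value functions.

We show by backward induction that $Q_h^\star\in\mathrm{conv}(\mathcal F_{i,h})$. If this holds at $h+1$, then the argmax rule of $Q_{h+1}^\star$ is gap-based. So $Q_h^\star$ is an average of backups $\mathcal T_{i,h}^\pi Q_{h+1}^\star$ with $\pi\in\Pi$. Each such operator is affine and maps $\mathcal F_{i,h+1}$ into $\mathcal F_{i,h}$, which completes the induction.

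Independently for each $h$, sample $K$ critics from a distribution with mean $Q_h^\star$. Let $\mu_h$ be the argmax rule of their average, so that $\mu\in\Pi_i^K$.

At any state $s$, the loss $V_h^\star(s)-Q_h^\star(s,\mu_h(s))$ is at most the absolute error of the averaged action gap. The sampled gaps lie in $[-H,H]$, so this error has expectation at most $H/\sqrt K$.

The suboptimality of $\mu$ is the expected sum of these losses along its trajectory. The law of $s_h$ depends only on $\mu_1,\dots,\mu_{h-1}$, which are independent of $\mu_h$. The expected suboptimality is therefore at most $H^2/\sqrt K$, and some $\mu\in\Pi_i^K$ does at least this well. ∎

### B.6 Proof of Corollary 3

**Part 1.** We have $\Pi^K\subseteq\Pi$ and $\log|\Pi_i^K|=O(Km^5)$, so (1) gives the upper bound. Theorem 1 gives the lower bound.

The open-loop profile that plays $b_{1^{k-1}}$ in every round of level $k$, including round $0$, earns $M$ for everyone. It is therefore a Nash equilibrium. For deterministic $\pi_{-i}\in\Pi_{-i}$, the induction in B.5 gives $Q_h^\star\in\mathcal F_{i,h}$, so the greedy best response lies in $\Pi_i^K$.

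**Part 2.** By Proposition 2, such a mixture is a $1/8$-CCE.

**Part 3.** Counting decision rules gives $\log_2|\Pi_i|\le2(T+1)2^D+M$. We may assume $\alpha\le1$. At $\varepsilon=1/8$, the proposed bound would be $\mathrm{poly}(D)\,2^{(1-\alpha)D}$, which contradicts Theorem 1 for large $D$. ∎

## Appendix C. Proof of Theorem 4

### C.1 The games

Let $I=\sigma^{-1}([0,1])$, a compact interval. If increments of $\sigma$ over subintervals of $I$ of equal length were always equal, then $\sigma$ would preserve midpoints and, being continuous, would be affine on $I$. So there are $t>0$ and $p,q$ with $p,p+t,q,q+t\in I$ such that

$$\Delta_p:=\sigma(p+t)-\sigma(p)\ >\ \Delta_q:=\sigma(q+t)-\sigma(q)>0.$$

Set $\kappa=\Delta_p-\Delta_q\in(0,1]$ and $\varepsilon_\sigma=\kappa/900$.

The state $s$ is uniform on the code $\mathcal C$ of Appendix A. Let $\mathrm{dec}$ map each string to a nearest codeword. The games are indexed by an unknown labeling $g:\mathcal C\to\{0,1\}$.

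For each $j\in[n]$ there is a *reader* with action $R_j$, a *coin player* with action $C_j$, and two *watchers* with actions $W_{j,0},W_{j,1}$. There is also one *guesser* with action $G$. Their rewards are:

- Reader $j$: $\ \sigma\big(q+(p-q)\mathbf 1\{s_j=C_j\}+t\,\mathbf 1\{R_j=C_j\}\big)$.
- Watcher $(j,e)$: $\ \frac12+\frac12\mathbf 1\{R_j=e\}(-1)^{W_{j,e}+C_j}$.
- Coin player $j$: $\ \frac32$ minus the sum of her two watchers' rewards.
- Guesser: $\ \mathbf 1\{G=g(\mathrm{dec}(R))\}$, where $R=(R_1,\dots,R_n)$.

All rewards lie in $[0,1]$.

### C.2 Completeness

Reader $j$ has features $(1,s_j,a)/\sqrt3$, and every other player has features $(1,0,a)/\sqrt3$. The feature difference between the two actions is the same at all states. Hence every linear argmax policy is constant.

Against constant opponents, the argument of $\sigma$ in reader $j$'s reward is affine in $(s_j,R_j)$ and takes values in $I$. Every other player's reward depends only on her own action, so its image under $\sigma^{-1}$ is also affine with values in $I$. The coefficients are bounded in terms of $I$ alone, which gives the required $B$.

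### C.3 Every CCE predicts the labels

Fix an $\varepsilon$-CCE with $\varepsilon=\varepsilon_\sigma$. Probabilities in this subsection are over its state and joint action. Put

$$Y_j=\mathbf 1\{R_j\ne s_j\},\qquad Z_j=(-1)^{C_j+s_j}.$$

**Coin players and watchers.** Coin player $j$ can earn $1/2$ by playing uniformly. So the equilibrium values of her two watchers sum to at most $1+\varepsilon$.

Let watcher $(j,e)$ deviate by playing $e$ when $s_j\ne e$, and uniformly otherwise. She then earns

$$\tfrac12-\tfrac12\mathbb E\big[\mathbf 1\{R_j=e\ne s_j\}Z_j\big].$$

Summing the two watchers' equilibrium constraints gives $1-\frac12\mathbb E[Y_jZ_j]\le1+3\varepsilon$. Hence $\mathbb E[Y_jZ_j]\ge-6\varepsilon$.

**Readers.** Let reader $j$ deviate to $s_j$. On the event $Y_j=1$, she gains $\Delta_p$ if $Z_j=1$ and loses $\Delta_q$ otherwise. Therefore

$$\varepsilon\ge\frac\kappa2\,\mathbb E[Y_j]+\frac{\Delta_p+\Delta_q}2\,\mathbb E[Y_jZ_j]\ge\frac\kappa2\,\mathbb E[Y_j]-6\varepsilon.$$

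So $\mathbb E[Y_j]\le14\varepsilon/\kappa$. Decoding succeeds whenever $|R\oplus s|\le n/8$, and Markov's inequality gives

$$\nu:=\Pr[\mathrm{dec}(R)\ne s]\le112\varepsilon/\kappa.$$

**The guesser.** Deviating to $g(s)$ earns at least $1-\nu$. Thus $\Pr[G\ne g(\mathrm{dec}(R))]\le\nu+\varepsilon$, and

$$\Pr[G\ne g(s)]\le2\nu+\varepsilon\le225\varepsilon/\kappa=1/4.\tag{6}$$

### C.4 Sample complexity

Draw $g$ uniformly. An episode reveals only the label $g(\mathrm{dec}(R))$, at a codeword determined by the learner's action. Condition on the learner's seed and its $N\le|\mathcal C|/4$ episodes. The output $\hat\pi$ is then fixed, while the labels of at least $3|\mathcal C|/4$ unqueried codewords remain independent and uniform.

For these codewords, the errors $\hat\pi(G\ne g(s)\mid s)$ are independent variables in $[0,1]$ with mean $1/2$. Their sum has mean at least $3|\mathcal C|/8$, whereas (6) requires it to be at most $|\mathcal C|/4$. By Hoeffding's inequality, this has probability at most $\exp(-|\mathcal C|/32)\le\exp(-e^{n/8}/32)$. ∎
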